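# Differentially private online semi-definite programming with near-optimal regret and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online semi-definite programming (OSDP) with bounded $\Gamma$-trace norm when the whole sequence of predicted matrices must be $(\varepsilon,\delta)$-differentially private. We give a polynomial-time algorithm whose regret against an adaptive adversary exceeds the known non-private bound by a factor of only $\tilde O(\varepsilon^{-1/2})$. For online matrix completion with quasi-dimension $\widehat{\mathcal D}$ and margin $\gamma$, it makes $\tilde O(\widehat{\mathcal D}/(\varepsilon\gamma^2))$ mistakes and has regret $\tilde O((\widehat{\mathcal D}T/\varepsilon)^{1/2})$. Without side information, we prove that both bounds are optimal up to logarithmic factors. For an $n\times n$ matrix, earlier private online methods give non-trivial guarantees only after about $n^{3/2}$ examples, even in exponential time. Ours needs $\tilde O(n)$. We also obtain results for user-level privacy, similarity prediction and arbitrary finite hypothesis classes.

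## 1 Introduction

In OSDP, a learner repeatedly chooses a positive semi-definite matrix $W_t$ from a set $\mathcal K$ and pays $L_t\bullet W_t$ for an adversarial loss matrix $L_t$. Its performance is measured by
$$\mathrm{Regret}_T=\max_{U\in\mathcal K}\sum_{t=1}^T L_t\bullet(W_t-U).$$
Liu, Moridomi, Hatano and Takimoto [20] analysed follow-the-regularized-leader (FTRL) with a log-determinant regularizer that encodes side information. For online matrix completion (OMC) they obtained $O(\widehat{\mathcal D}/\gamma^2)$ mistakes. At a fixed margin and without side information, this is a constant number of mistakes per row and column on average.

The entries in such applications are ratings or personal relationships, and a published model can disclose them. We ask whether so few examples per row still suffice when every published model must be differentially private.

The standard approaches lose a polynomial factor. Adding Gaussian noise to the cumulative loss costs the Gaussian width of $\mathcal K$, which is of order $n^{3/2}$. Private algorithms for experts, run on $2^{\Theta(n)}$ candidate matrices, reach the same threshold.

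We show that this loss is unnecessary. The proof in [20] treats the FTRL solution as the covariance of a Gaussian, and the same view shows that one sample from that Gaussian reveals little about any one example. We use such samples to replace blocks of past losses by synthetic losses. A summary with a uniform error guarantee is useless for short blocks, because its error is of order $n$. We instead bound its error at a competitor by the *divergence of that competitor from the prediction made at the start of the block*. In a dyadic recursion these divergences cancel.

Our contributions are the following.

1. We give a private algorithm for OSDP with bounded $\Gamma$-trace norm (Theorem 1). It comes from a general reduction that applies to any regularizer with a suitable sampler (Proposition 1).
2. We derive mistake and regret bounds for private OMC with side information (Theorem 2), and matching lower bounds up to logarithmic factors when there is no side information (Theorem 3).
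3. We extend the method to protect all the ratings of a user (Theorem 4), to similarity prediction (Corollary 1) and to finite classes (Corollary 2).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the algorithm and its analysis, and Sections 5 and 6 give the applications. Appendix A lists standard inequalities, and Appendix B treats finite classes.

## 2 Related work

**OSDP and matrix completion.** Hazan, Kale and Shalev-Shwartz [15] reduced several matrix prediction problems to OSDP. Christiano [9] introduced the Gaussian analysis of the log-determinant, which was developed in [21, 20]. The quasi-dimension is due to Herbster, Pasteris and Tse [16]. These works do not consider privacy.

**Private online learning.** Dyadic aggregation [10, 7] yields private FTRL, with an additive term governed by the width of the decision set under the noise [2]. With Gaussian noise and $n\times n$ matrices of bounded diagonal, this term is $\tilde\Theta(n^{3/2}/\varepsilon)$.

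For $d$ experts, sampling from exponential weights gives regret $\tilde O(\sqrt T\ln d/\varepsilon)$ [11]. Against oblivious adversaries, Asi et al. obtain $\tilde O(\sqrt{T\ln d}+T^{1/3}\varepsilon^{-2/3}\ln d)$ [4], and $\tilde O(\ln^{3/2}d/\varepsilon)$ in the realizable case [3]. When $\ln d=\Theta(n)$, all these bounds are trivial for $T\ll n^{3/2}/\varepsilon$. We know of no earlier private online bound for matrix completion below this threshold.

**Synthetic data.** Our summary procedure adapts the private graph release of Eliáš, Kapralov, Kulkarni and Lee [12], which combines mirror descent, a log-determinant regularized program and Gaussian samples. Related ideas appear in [5, 14]. Li, Wang and Ye [19] used synthetic data for private online learning of Littlestone classes. The new steps here are the divergence-dependent error guarantee and the recursion that exploits it.

**Private matrix completion.** Under user-level privacy, Jain, Thakkar and Thakurta [18] prove consistency with $\omega(n^{5/4})$ users who each rate about $\sqrt n$ random items out of $n$. Chien et al. [8] obtain better rates for incoherent low-rank matrices with uniformly sampled entries. Both are batch results. Ours bound prediction loss for adversarially chosen entries and values.

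## 3 Preliminaries

Matrices in the OSDP problem are real, symmetric and $N\times N$. We write $I$ for the identity, $X\bullet Y=\mathrm{Tr}(XY)$, $\|X\|_1=\sum_{i,j}|X_{ij}|$ and $\|X\|_\infty=\max_{i,j}|X_{ij}|$. For vectors, $u\circ v=(uv^\top+vu^\top)/2$. The unit ball of $\|\cdot\|_1$ is the convex hull of
$$\mathcal A=\{\pm\, e_i\circ e_j: i,j\in[N]\}.$$

Throughout, $T\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/3$. The logarithmic factors are
$$H=\lceil\log_2T\rceil,\qquad \Lambda=\ln(8NT/\delta),\qquad \kappa=H^{5/2}\sqrt{\Lambda\ln(1/\delta)}.$$
The notation $O(\cdot)$ hides absolute constants only.

### 3.1 Private OSDP with bounded $\Gamma$-trace norm

Given $\Gamma\succ0$ and $\beta,\tau,g>0$, let
$$\mathcal K=\{W\succeq0:\ W_{ii}\le\beta\ \text{for all } i,\ \ \mathrm{Tr}(\Gamma W\Gamma)\le\tau\},\qquad \mathcal L=\{L:\|L\|_1\le g\},$$
and put $\rho=\max_i(\Gamma^{-2})_{ii}$. The trace constraint implies $W_{ii}\le\rho\tau$, so we may assume $\beta\le\rho\tau$. In round $t$ the algorithm publishes $W_t\in\mathcal K$. The adversary sees $W_1,\dots,W_t$ and then chooses $L_t\in\mathcal L$.

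We use privacy against adaptive adversaries [17]. In every round the adversary submits two versions $L_t^0,L_t^1$ of the loss, and these differ in at most one round. The algorithm receives $L_t^z$ for a fixed hidden bit $z$. It is *$(\varepsilon,\delta)$-private* if, for every adversary, every set $S$ of views of that adversary, and both values of $z$,
$$\Pr\nolimits_z[S]\le e^\varepsilon\Pr\nolimits_{1-z}[S]+\delta .$$
We call it *strongly $(\varepsilon,\delta)$-private* if this holds for all adversaries that always satisfy $\sum_t\|L_t^0-L_t^1\|_1\le2g$. Strong privacy implies privacy.

### 3.2 Private OMC with side information

The side information consists of public positive definite matrices $\mathbf M\in\mathbb R^{m\times m}$ and $\mathbf N\in\mathbb R^{n\times n}$. Let $\mathcal R_{\mathbf M}=\max_i(\mathbf M^{-1})_{ii}$, and define $\mathcal R_{\mathbf N}$ likewise. For a quasi-dimension bound $\widehat{\mathcal D}\ge1$, the competitor class $\mathcal X$ contains all $PQ^\top$ such that the rows of $P$ and $Q$ have Euclidean norm at most one and
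$$\mathcal R_{\mathbf M}\mathrm{Tr}(P^\top\mathbf MP)+\mathcal R_{\mathbf N}\mathrm{Tr}(Q^\top\mathbf NQ)\le\widehat{\mathcal D}.\tag{1}$$
With identity side information and $\widehat{\mathcal D}=m+n$, this is the unit ball of the max norm.

Before each round the learner publishes $X_t\in\mathbb R^{m\times n}$. We consider two kinds of example.

- In *regression*, an example is $(i_t,j_t,\ell_t)$, where $\ell_t:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz. The learner pays $\ell_t(X_t(i_t,j_t))$, and regret is measured against $\mathcal X$.
- In *classification*, an example is $(i_t,j_t,y_t)$ with $y_t=\pm1$. The learner predicts the sign of $X_t(i_t,j_t)$, and $M$ counts its mistakes.

For $0<\gamma\le1$, set
$$\mathrm{hloss}_\gamma=\inf_{X\in\mathcal X}\sum_t\max\{0,\,1-y_tX(i_t,j_t)/\gamma\}.$$
Privacy is defined as above, with examples in place of loss matrices. It protects both the position and the value of an entry.

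## 4 Algorithm for private OSDP and regret bound

**Theorem 1.** *For every $\eta\in(0,1]$ there is a strongly $(\varepsilon,\delta)$-private algorithm for $(\mathcal K,\mathcal L)$ such that, against any adaptive adversary and with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le\eta\beta\sum_{t=1}^T\|L_t\|_1+O\!\left(\frac{\kappa\, g\rho\tau}{\varepsilon\eta}\right).$$
*A suitable $\eta$ gives $\mathrm{Regret}_T=O\big(g\sqrt{\kappa\beta\rho\tau T/\varepsilon}\big)$. Each round solves $O(H^2\Lambda/\eta^2)$ FTRL problems with the log-determinant regularizer.*

Dividing $W$ and $\tau$ by $\beta$, and $L$ by $g$, we assume $\beta=g=1$ until the proof of the theorem.

For a regularizer $R$ on $\mathcal K$, define
$$\Psi(\Theta)=\min_{W\in\mathcal K}\{R(W)+\Theta\bullet W\},\qquad \Delta(U,\Theta)=R(U)+\Theta\bullet U-\Psi(\Theta)\ge0,\tag{2}$$
and let $W(\Theta)$ be the minimizer. The function $\Psi$ is concave, since it is a minimum of affine functions.

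**Definition 1.** The pair $(\mathcal K,R)$ *has a sampler* if $\|W\|_\infty\le1$ on $\mathcal K$ and there are mutually absolutely continuous distributions $\nu_\Theta$ on matrices such that, for all $\Theta$ and $X$:

- **(S1)** $\|W(\Theta+X)-W(\Theta)\|_\infty\le4\|X\|_1$.
- **(S2)** If $\|X\|_1\le1/8$, then $\ln\mathbb E_{Z\sim\nu_\Theta}\exp\big(X\bullet(Z-W(\Theta))\big)\le8\|X\|_1^2$.
- **(S3)** If $\omega\ge1$ and $\omega\|X\|_1\le1/8$, then $\ln\mathbb E_{\nu_\Theta}(d\nu_\Theta/d\nu_{\Theta+X})^\omega\le8\omega^2\|X\|_1^2$.

We use the generalised log-determinant regularizer of [20]. Up to an additive constant it is
$$R(W)=-\ln\det(W+C),\qquad C=\Gamma^{-2}/\rho.\tag{3}$$

**Lemma 1.** *The regularizer (3) has a sampler: take $\nu_\Theta$ to be the law of $\xi\xi^\top-C$, where $\xi\sim\mathcal N(0,W(\Theta)+C)$. Moreover, $\max_{\mathcal K}R-\min_{\mathcal K}R\le\rho\tau$.*

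*Proof.* Matrices in $\mathcal K$ are positive semi-definite with diagonal at most 1, so $\|W\|_\infty\le1$. The range of $R$ is bounded because
$$0\le\ln\det(I+C^{-1/2}WC^{-1/2})\le\mathrm{Tr}(C^{-1}W)\le\rho\tau .$$

Put $\Sigma=W(\Theta)+C$, $\Sigma'=W(\Theta+X)+C$ and $G=\Sigma'-\Sigma$. The diagonal entries of $\Sigma$ and $\Sigma'$ are at most 2. Let $\mu_i$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Since $\Sigma^{-1}-\Sigma'^{-1}=\Sigma^{-1}G\Sigma'^{-1}$,
$$J:=(\Sigma^{-1}-\Sigma'^{-1})\bullet G=\|\Sigma^{-1/2}G\Sigma'^{-1/2}\|_F^2=\sum_i\frac{(\mu_i-1)^2}{\mu_i}.$$
The middle expression gives $|G_{ij}|\le(J\Sigma_{ii}\Sigma'_{jj})^{1/2}\le2\sqrt J$.

First-order optimality in (2) gives $(\Theta-\Sigma^{-1})\bullet G\ge0$ and $(\Theta+X-\Sigma'^{-1})\bullet G\le0$. Hence $J\le-X\bullet G\le2\|X\|_1\sqrt J$, that is,
$$J\le4\|X\|_1^2.\tag{4}$$
This proves (S1).

For (S2), let $v_i$ be the eigenvalues of $\Sigma^{1/2}X\Sigma^{1/2}$. The triangle inequality for the Frobenius norm gives $(\sum_iv_i^2)^{1/2}\le2\|X\|_1\le1/4$. By Lemma 6(a,b), the left side of (S2) equals
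$$\sum_i\big(-\tfrac12\ln(1-2v_i)-v_i\big)\le2\sum_iv_i^2\le8\|X\|_1^2 .$$

For (S3), inequality (4) gives $J\le1/16$, so every $\mu_i\ge1/2$. With $u_i=1-1/\mu_i$ we get $\sum_iu_i^2\le2J\le8\|X\|_1^2$, and in particular $\omega|u_i|\le1/2$. The ratio of the two Gaussian densities depends only on $\xi\xi^\top$, so it equals $d\nu_\Theta/d\nu_{\Theta+X}$. In coordinates where $\Sigma=I$ and $\Sigma'=\mathrm{diag}(\mu_i)$, this ratio is $\prod_i\mu_i^{1/2}e^{-u_i\xi_i^2/2}$. By Lemma 6(a,b), the left side of (S3) equals
$$\frac12\sum_i\big(-\omega\ln(1-u_i)-\ln(1+\omega u_i)\big)\le\frac{\omega(\omega+1)}2\sum_iu_i^2\le8\omega^2\|X\|_1^2.\qquad\square$$

The algorithm and Lemmas 2–5 apply to any pair $(\mathcal K,R)$ that has a sampler. The parameters are
$$\alpha=\frac{\eta}{200H},\quad K=\Big\lceil\frac{\Lambda}{\alpha^2}\Big\rceil,\quad \sigma=\frac{\sqrt{32H\ln(1/\delta)}}{\varepsilon},\quad r=\sigma\sqrt{2\Lambda},\quad\lambda=4\sigma\sqrt K .$$

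**Algorithm 1.** Pad the horizon to $2^H$ rounds with zero losses and run $\mathrm{Play}(0,H)$.

$\mathrm{Play}(\Theta,l)$ handles the next $2^l$ rounds.

1. If $l=0$, publish $W(\Theta)$, receive the loss and return.
2. Run $\mathrm{Play}(\Theta,l-1)$. Let $B$ be the block of rounds just played.
3. Compute $\widehat L=\mathrm{Summary}(\Theta,B)$.
4. Run $\mathrm{Play}\big(\Theta+\widehat L/(2l\lambda),\,l-1\big)$.

$\mathrm{Summary}(\Theta,B)$ uses $L=\sum_{t\in B}L_t$ and $b=\sum_{t\in B}\|L_t\|_1$.

1. Draw $\hat b\sim\mathcal N(b+r,\sigma^2)$. If $\hat b\le4r$, return $0$.
2. For $k=1,\dots,K$:
   - Let $p_k$ be the distribution on $\mathcal A$ with $p_k(A)\propto\exp(-\alpha A\bullet\sum_{j<k}V_j)$.
   - Set $A_k=\sum_Ap_k(A)A$ and $X_k=\hat bA_k$.
   - Draw $Z_k^\pm\sim\nu_{\Theta\pm(L-X_k)/\lambda}$ independently, and set $V_k=Z_k^+-Z_k^-$.
3. Return $\widehat L=\frac1K\sum_kX_k$.

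**Lemma 2.** *Algorithm 1 is strongly $(\varepsilon,\delta)$-private.*

*Proof.* We bound a moment of the likelihood ratio, as in [1]. Condition on the adversary's coins. Let the *transcript* be the sequence of all draws $\hat b$ and $Z_k^\pm$. The adversary's view is a function of the transcript.

Fix the transcript up to some draw in a call on a block $B$. This determines $\Theta$, the current $X_k$ if there is one, and both versions of all past losses. The hidden bit therefore affects the draw only through $b$ or $L$. It changes each of these, in absolute value or in $\|\cdot\|_1$, by at most
$$d_B=\sum_{t\in B}\|L_t^0-L_t^1\|_1\le2 .$$

Let $\omega=2\ln(1/\delta)/\varepsilon\ge1$. Since $K\ge2\ln(1/\delta)$, we have $\lambda\ge16\omega$, so (S3) applies. The logarithm of the conditional $\omega$-th moment of the likelihood ratio is at most $\omega^2d_B^2/\sigma^2$ for $\hat b$, by Lemma 6(c). It is at most $8\omega^2d_B^2/\lambda^2$ for each $Z_k^\pm$. Over one call these bounds sum to at most $2\omega^2d_B^2/\sigma^2$.

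The blocks summarised at one level are disjoint, so $\sum_Bd_B^2\le4$ at each of the $H$ levels. Along every transcript, the bounds therefore sum to at most $8H\omega^2/\sigma^2=\ln(1/\delta)$.

Each bound is determined before its draw. So the $\omega$-th power of the running likelihood ratio, divided by the exponential of the accumulated bounds, is a supermartingale. The final likelihood ratio thus has $\omega$-th moment at most $1/\delta$. By Markov's inequality it exceeds $e^\varepsilon$ with probability at most $e^{-\omega\varepsilon}/\delta=\delta$. This holds for both values of the hidden bit, which proves the claim. $\square$

Next we identify the function that Summary minimizes. Fix $\Theta$ and $L$. For a matrix $X$, put $Y=(L-X)/\lambda$, $W^\pm=W(\Theta\pm Y)$ and
$$F(X)=\lambda\big(2\Psi(\Theta)-\Psi(\Theta+Y)-\Psi(\Theta-Y)\big).$$

**Lemma 3.** *The function $F$ is convex and satisfies*
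$$F(X)\le(X-L)\bullet(W^+-W^-),\qquad F(0)\le8\|L\|_1^2/\lambda.\tag{5}$$
*For every $U\in\mathcal K$,*
$$\big|(L-X)\bullet(W(\Theta)-U)\big|\le\lambda\Delta(U,\Theta)+F(X).\tag{6}$$

*Proof.* Convexity follows from the concavity of $\Psi$. Substituting $W^\pm$ into the minimum that defines $\Psi(\Theta)$ gives $\Psi(\Theta)\le\Psi(\Theta\pm Y)\mp Y\bullet W^\pm$. Adding these two inequalities proves the first part of (5). The second part follows from the first and (S1).

Let $f_\pm=\Psi(\Theta)\pm Y\bullet W(\Theta)-\Psi(\Theta\pm Y)$. Both numbers are non-negative and their sum is $F(X)/\lambda$. Substituting $U$ into the minimum that defines $\Psi(\Theta\pm Y)$ gives
$$\pm Y\bullet(W(\Theta)-U)\le\Delta(U,\Theta)+f_\pm\le\Delta(U,\Theta)+F(X)/\lambda .\qquad\square$$

**Lemma 4.** *Conditionally on everything before a call to Summary, with probability at least $1-4e^{-\Lambda}$ its output satisfies*
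$$\big|(L-\widehat L)\bullet(W(\Theta)-U)\big|\le\lambda\Delta(U,\Theta)+76\alpha b\qquad\text{for all }U\in\mathcal K.\tag{7}$$

*Proof.* By (6), it suffices to show $F(\widehat L)\le76\alpha b$. Except with probability $2e^{-\Lambda}$ we have $b\le\hat b\le b+2r$. Fix such a value of $\hat b$.

If $\hat b\le4r$, then $b\le4r$, and (5) gives
$$F(0)\le32rb/\lambda\le12\alpha b.\tag{8}$$

Suppose $\hat b>4r$. Then $\hat b\le2b$, and $A^*=L/\hat b$ lies in the convex hull of $\mathcal A$. Let $\bar V_k$ be the matrix $W^+-W^-$ for $X=X_k$, so that $\|\bar V_k\|_\infty\le2$. Write $\mathbb E_k$ for expectation given the first $k-1$ steps. By (S2) and independence,
$$\mathbb E_k\exp\big(X\bullet(V_k-\bar V_k)\big)\le e^{16\alpha^2}\qquad\text{whenever }\|X\|_1\le\alpha.\tag{9}$$

Let $\Phi_k=|\mathcal A|^{-1}\sum_A\exp(-\alpha A\bullet\sum_{j\le k}V_j)$. By (9) and Lemma 6(d),
$$\mathbb E_k\frac{\Phi_k}{\Phi_{k-1}}\le e^{16\alpha^2}\sum_Ap_k(A)e^{-\alpha A\bullet\bar V_k}\le\exp\big(18\alpha^2-\alpha A_k\bullet\bar V_k\big).$$
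Apply Markov's inequality to the supermartingales given by this bound and by (9). Except with probability $2e^{-\Lambda}$, both of the following hold:
$$\ln\Phi_K\le\Lambda+18\alpha^2K-\alpha\sum_kA_k\bullet\bar V_k,\qquad \alpha\sum_kA^*\bullet(V_k-\bar V_k)\le\Lambda+16\alpha^2K .$$
Since $|\mathcal A|\le e^{2\Lambda}$ and $A^*$ is in the convex hull of $\mathcal A$, we also have $\ln\Phi_K\ge-2\Lambda-\alpha\sum_kA^*\bullet V_k$. Combining the three inequalities,
$$\alpha\sum_k(A_k-A^*)\bullet\bar V_k\le4\Lambda+34\alpha^2K\le38\alpha^2K .$$
Convexity and (5) now give
$$F(\widehat L)\le\frac{\hat b}K\sum_k(A_k-A^*)\bullet\bar V_k\le38\alpha\hat b\le76\alpha b.\qquad\square$$

The next lemma is the main step. There are about $T$ summaries, but their divergence terms cost only $2\lambda\Delta(U,\Theta)$ per level.

**Lemma 5.** *Suppose that (7) holds for every call to Summary. If $\mathrm{Play}(\Theta,l)$ handles the block $B$, then for all $U\in\mathcal K$,*
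$$\sum_{t\in B}L_t\bullet(W_t-U)\le(2l+1)\lambda\,\Delta(U,\Theta)+(12+152l)\,\alpha\sum_{t\in B}\|L_t\|_1 .$$

*Proof.* We use induction on $l$. For $l=0$ we have $\|L_t\|_1\le1\le4r$, so the claim follows from (6) with $X=0$ and the calculation in (8).

For $l\ge1$, let $B_1,B_2$ be the two halves of $B$ and let $b=\sum_{t\in B}\|L_t\|_1$. Let $L=\sum_{t\in B_1}L_t$, and let $\widehat L$ be its summary. Put $\Theta'=\Theta+\widehat L/(2l\lambda)$ and $W'=W(\Theta')$. The left side of the claim equals
$$\sum_{t\in B_1}L_t\bullet(W_t-W')+\sum_{t\in B_2}L_t\bullet(W_t-U)+\widehat L\bullet(W'-U)+(L-\widehat L)\bullet(W'-U).$$

The induction hypothesis holds for all competitors simultaneously, so it applies to $W'$ on $B_1$. The first two terms therefore total at most
$$(2l-1)\lambda\big(\Delta(W',\Theta)+\Delta(U,\Theta')\big)+\big(12+152(l-1)\big)\alpha b .$$

Expanding (2) and using $\Psi(\Theta')=R(W')+\Theta'\bullet W'$, the third term is exactly
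$$2l\lambda\,(\Theta'-\Theta)\bullet(W'-U)=2l\lambda\big(\Delta(U,\Theta)-\Delta(U,\Theta')-\Delta(W',\Theta)\big).$$

Applying (7) at $W'$ and at $U$ bounds the fourth term by
$$\lambda\Delta(W',\Theta)+\lambda\Delta(U,\Theta)+152\alpha b .$$

In the sum of these three bounds, $\Delta(W',\Theta)$ has coefficient $0$, $\Delta(U,\Theta')$ has coefficient $-\lambda$, and $\Delta(U,\Theta)$ has coefficient $(2l+1)\lambda$. Since $\Delta\ge0$, the claim follows. $\square$

**Proposition 1.** *Suppose that $(\mathcal K,R)$ has a sampler and that $\sup R-\inf R\le D$. For losses with $\|L_t\|_1\le1$, Algorithm 1 is strongly $(\varepsilon,\delta)$-private. Against any adaptive adversary, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le\eta\sum_t\|L_t\|_1+O\!\left(\frac{\kappa D}{\varepsilon\eta}\right).$$

*Proof.* Privacy is Lemma 2. There are fewer than $2T$ calls to Summary, so by Lemma 4 they all satisfy (7) except with probability $8Te^{-\Lambda}\le\delta$. Apply Lemma 5 with $\Theta=0$ and $l=H$. We have $\Delta(U,0)\le D$, $(12+152H)\alpha\le\eta$ and $(2H+1)\lambda=O(\kappa/(\varepsilon\eta))$. $\square$

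*Proof of Theorem 1.* Combine Lemma 1 with Proposition 1 and undo the normalisation, under which $D=\rho\tau/\beta$. For the second bound take $\eta=\sqrt{\kappa D/(\varepsilon T)}$. If this exceeds 1, the trivial bound $2g\beta T$ suffices. At most one call to Summary occurs between consecutive rounds, and it solves at most $2K$ instances of (2). $\square$

*Remark 1 (approximate solutions).* Problem (2) with regularizer (3) can be solved to additive error $\zeta$ in time polynomial in the input size and $\ln(1/\zeta)$. Let $\widetilde W\in\mathcal K$ be such a solution, and let $\mu_i$ be the eigenvalues of $(W(\Theta)+C)^{-1}(\widetilde W+C)$. First-order optimality gives $\sum_i(\mu_i-1-\ln\mu_i)\le\zeta$.

The left side is twice the relative entropy between the two Gaussians. So for $\zeta\le1$, both their total variation distance and $\|\widetilde W-W(\Theta)\|_\infty$ are $O(\sqrt\zeta)$. Coupling the samples shows that approximation adds $O(KT\sqrt\zeta)$ to $\delta$ and $O(T\sqrt\zeta)$ to the normalised regret. The algorithm therefore runs in polynomial time, given Gaussian random variables.

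*Remark 2.* Lemma 1 holds for every non-empty compact convex subset of $\mathcal K$. Theorem 1 therefore applies to the reductions of [15]. It gives private regret $\tilde O(\sqrt{nT/\varepsilon})$ for online max-cut and online gambling on $n$ items.

## 5 Application to OMC with side information

### 5.1 Reduction from private OMC to private OSDP

**Theorem 2.** *Let $N=m+n$. There are polynomial-time $(\varepsilon,\delta)$-private algorithms for OMC that, against any adaptive adversary and with probability at least $1-\delta$, achieve respectively*
$$\mathrm{Regret}_T=O\!\left(\sqrt{\frac{\kappa\widehat{\mathcal D}T}{\varepsilon}}\right)\qquad\text{and}\qquad M\le O\!\left(\frac{\kappa\widehat{\mathcal D}}{\varepsilon\gamma^2}\right)+2\,\mathrm{hloss}_\gamma .$$

*Proof.* We use the embedding of [16, 20]. Take
$$\Gamma=\mathrm{diag}\big(\sqrt{\mathcal R_{\mathbf M}\mathbf M},\sqrt{\mathcal R_{\mathbf N}\mathbf N}\big),\qquad\beta=g=1,\qquad\tau=\widehat{\mathcal D},$$
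so that $\rho=1$. For $X=PQ^\top\in\mathcal X$, let $U$ be the Gram matrix of the rows of $P$ followed by those of $Q$. By (1), $U\in\mathcal K$, and its upper right block is $X$.

Publish the upper right block $X_t$ of $W_t$, and put $E_t=e_{i_t}\circ e_{m+j_t}$. In both cases below, $L_t$ is a function of $W_t$ and the $t$-th example alone. Privacy is therefore inherited from Theorem 1.

For regression, let $L_t=c_tE_t$, where $c_t$ is a subgradient of $\ell_t$ at $X_t(i_t,j_t)$. By convexity, the regret against $X$ is at most $\sum_tL_t\bullet(W_t-U)$, and Theorem 1 applies.

For classification, let $L_t=-y_tE_t$ after a mistake and $L_t=0$ otherwise. Then $\sum_t\|L_t\|_1=M$. On a mistake, $L_t\bullet W_t\ge0$ and $-L_t\bullet U=y_tX(i_t,j_t)$. Theorem 1 with $\eta=\gamma/2$ gives
$$\gamma(M-\mathrm{hloss}_\gamma)\le\frac{\gamma M}2+O\!\left(\frac{\kappa\widehat{\mathcal D}}{\varepsilon\gamma}\right),$$
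and rearranging finishes the proof. $\square$

For independent examples from any distribution, the usual online-to-batch argument applies. The average of $X_1,\dots,X_T$ is then a private estimator with expected excess risk $O\big((\kappa\widehat{\mathcal D}/(\varepsilon T))^{1/2}+\delta\big)$.

### 5.2 Optimality

**Theorem 3.** *Let $m\ge n$, let the side information be the identity, and let $\widehat{\mathcal D}=m+n$ and $\delta\le\varepsilon/10$. For every $(\varepsilon,\delta)$-private algorithm, regardless of running time:*

1. *If $n^{-1/2}\le\gamma\le1$ and $T\ge m/(\varepsilon\gamma^2)$, some fixed sequence with $\mathrm{hloss}_\gamma=0$ forces $\Omega(\widehat{\mathcal D}/(\varepsilon\gamma^2))$ expected mistakes.*
2. *If $m/\varepsilon\le T\le mn/\varepsilon$, some fixed sequence forces expected regret $\Omega\big((\widehat{\mathcal D}T/\varepsilon)^{1/2}\big)$.*

*Proof.* Let $q=\lfloor1/\varepsilon\rfloor$ and $k\in[n]$ with $mkq\le T$. Draw $S\in\{\pm1\}^{m\times k}$ uniformly. Present each entry of $S$ exactly $q$ times, in a fixed order, and fill any remaining rounds by repeating the last example. The factors $P_i=S_i/\sqrt k$ and $Q_j=e_{\min(j,k)}$ give a competitor in $\mathcal X$ with margin $1/\sqrt k$ on every example.

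Consider one of the first $mkq$ rounds, and condition on all signs except the one queried in that round. Flipping this sign changes at most $q$ earlier examples. Let $p_+$ and $p_-$ be the probabilities of a mistake under its two values. Lemma 6(e) gives $1-p_+\le ep_-+e/10$. Hence $p_++p_-\ge1/e-1/10>1/4$, and the expected number of mistakes is at least $mkq/8$.

For the first claim take $k=\lfloor\gamma^{-2}\rfloor$.

For the second take $k=\lfloor\varepsilon T/m\rfloor$ and $\ell_t(x)=\max\{0,k^{-1/2}-y_tx\}$. The competitor has zero loss, and each sign mistake costs at least $k^{-1/2}$. The expected regret is therefore at least $mq\sqrt k/8=\Omega(\sqrt{mT/\varepsilon})$.

In both cases some fixed $S$ attains at least the average. $\square$

Through the reduction in Theorem 2, the second claim also shows that Theorem 1 is optimal up to logarithmic factors for these parameters.

### 5.3 User-level privacy

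Suppose that each row belongs to a user and occurs in at most $s$ rounds. The two versions of the data may now differ in the columns and losses of all rounds of one user.

We use the joint privacy model of [18, 8]. The algorithm publishes private matrices, and each user computes her predictions from these and from her own examples. The predictions of all other users are then jointly private with respect to her data. The competitors are those of Section 3.2 with the first term of (1) dropped, so $\widehat{\mathcal D}=n$ without side information.

**Theorem 4.** *Let $N=n$ and $m\ge\kappa\widehat{\mathcal D}/\varepsilon$. There is a polynomial-time algorithm with user-level joint $(\varepsilon,\delta)$-privacy that, against any adaptive adversary and with probability at least $1-\delta$, achieves*
$$\frac{\mathrm{Regret}_T}{ms}=O\!\left(\frac1{\sqrt s}+\Big(\frac{\kappa\widehat{\mathcal D}}{\varepsilon m}\Big)^{1/4}\right).$$

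*Proof.* Fix an integer $k\in[s]$. Run Theorem 1 with $\Gamma=\sqrt{\mathcal R_{\mathbf N}\mathbf N}$, $\beta=1$, $\tau=\widehat{\mathcal D}$ and $g=s\sqrt k$. Each user divides her rounds into sessions of $k$ rounds, the last possibly shorter. There are at most $2ms/k$ sessions.

In round $t$, let $a_t=\sum c_{t'}e_{j_{t'}}$, summed over the earlier rounds of the current session. The user predicts $x_t=-k^{-1/2}e_{j_t}^\top W_ta_t$. She takes a subgradient $c_t$ of $\ell_t$ at $x_t$ and submits
$$L_t=-k^{-1/2}c_t\,e_{j_t}\circ a_t .$$
Then $L_t\bullet W_t=c_tx_t$ and $\|L_t\|_1\le\sqrt k$. Given the published matrices, changing one user's data changes only her own loss matrices, by at most $2g$ in total. Strong privacy therefore gives user-level privacy.

Let $X=PQ^\top$ be a competitor and let $U=QQ^\top\in\mathcal K$. Consider one session of user $i$, and let $a=\sum_tc_te_{j_t}$ over that whole session. Summing over the session,
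$$\sum_tL_t\bullet U=\frac{\sum_tc_t^2\|Q_{j_t}\|^2-\|Q^\top a\|^2}{2\sqrt k}\le\sqrt k-\|Q^\top a\|\le\sqrt k+\sum_tc_tX(i,j_t).$$
The first inequality uses $v^2/(2\sqrt k)\ge v-\sqrt k/2$, and the second uses $\|P_i\|\le1$. By convexity and Theorem 1,
$$\mathrm{Regret}_T\le\frac{2ms}{\sqrt k}+\eta\, ms\sqrt k+O\!\left(\frac{\kappa s\sqrt k\,\widehat{\mathcal D}}{\varepsilon\eta}\right).$$
Put $u=\kappa\widehat{\mathcal D}/(\varepsilon m)$, and choose $\eta=\sqrt u$ and $k=\min\{s,\lceil u^{-1/2}\rceil\}$. $\square$

For any fixed accuracy, it thus suffices to have $\tilde O(n/\varepsilon)$ users, each with a constant number of adversarially placed ratings. We do not claim that the exponent $1/4$ is optimal.

## 6 Application to online similarity prediction with side information

In the problem of Gentile, Herbster and Pasteris [13], the $n\ge2$ vertices of a public connected graph $G$ have hidden classes $c(1),\dots,c(n)$. An example is a pair of vertices, labelled $+1$ if their classes agree and $-1$ otherwise. Let $R_G$ be the largest effective resistance between two vertices. Let $\phi$ be a known bound on the number of edges that join different classes.

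**Corollary 1.** *For any number of classes, there is a polynomial-time $(\varepsilon,\delta)$-private algorithm that makes $O(\kappa(1+\phi R_G)/\varepsilon)$ mistakes with probability at least $1-\delta$, where $N=2n$.*

*Proof.* Let $\mathbf L$ be the Laplacian of $G$ and put $\mathbf M=\mathbf N=\mathbf L+e_1e_1^\top/R_G$. Then $(\mathbf M^{-1})_{ii}$ is the resistance from $i$ to a ground attached to vertex 1 by a resistor of value $R_G$. Hence $\mathcal R_{\mathbf M}\le2R_G$.

Following [16], take the unit vectors
$$P_i=(\sqrt2\,e_{c(i)},1)/\sqrt3,\qquad Q_j=(\sqrt2\,e_{c(j)},-1)/\sqrt3 .$$
Their inner product is one third of the label of $(i,j)$. Each trace in (1) is at most $4\phi/3+1/R_G$. Apply Theorem 2 with $\gamma=1/3$ and $\widehat{\mathcal D}=6\phi R_G+4$. $\square$

## 7 Conclusion

OSDP with bounded $\Gamma$-trace norm can be solved privately, in polynomial time and against adaptive adversaries, with a regret overhead of $\tilde O(\varepsilon^{-1/2})$. For matrix completion without side information, the resulting mistake and regret bounds are optimal up to logarithmic factors. The optimal logarithmic factors, the case $\delta=0$ and the optimal user-level rate are not settled here.

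## References

1. M. Abadi et al. Deep learning with differential privacy. CCS 2016.
2. N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.
3. H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023.
4. H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. NeurIPS 2024.
5. J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
6. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
7. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
8. S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, L. Zhang. Private alternating least squares: practical private matrix completion with tighter rates. ICML 2021.
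9. P. Christiano. Online local learning via semidefinite programming. STOC 2014.
10. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
11. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
12. M. Eliáš, M. Kapralov, J. Kulkarni, Y. T. Lee. Differentially private release of synthetic graphs. SODA 2020.
13. C. Gentile, M. Herbster, S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. COLT 2013.
14. M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NIPS 2012.
15. E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.
16. M. Herbster, S. Pasteris, L. Tse. Online matrix completion with side information. NeurIPS 2020.
17. P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
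18. P. Jain, O. Thakkar, A. Thakurta. Differentially private matrix completion revisited. ICML 2018.
19. B. Li, W. Wang, P. Ye. Private online learning against an adaptive adversary: realizable and agnostic settings. NeurIPS 2025.
20. Y. Liu, K. Moridomi, K. Hatano, E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.
21. K. Moridomi, K. Hatano, E. Takimoto. Online linear optimization with the log-determinant regularizer. IEICE Trans. Inf. Syst., 2018.

## Appendix A. Standard inequalities

**Lemma 6.**

- **(a)** If $|v|\le1/2$, then $-\ln(1+v)\le-v+v^2$.
- **(b)** If $\xi\sim\mathcal N(0,1)$, then $\mathbb Ee^{v\xi^2}=(1-2v)^{-1/2}$ for $v<1/2$, and $\Pr[|\xi|>x]\le2e^{-x^2/2}$ for $x\ge0$.
- **(c)** If $P=\mathcal N(a,\sigma^2)$ and $Q=\mathcal N(a+d,\sigma^2)$, then $\ln\mathbb E_P(dP/dQ)^\omega=\omega(\omega+1)d^2/(2\sigma^2)$.
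- **(d)** (Hoeffding's lemma.) If $|\xi|\le c$, then $\ln\mathbb Ee^{\xi-\mathbb E\xi}\le c^2/2$.
- **(e)** (Group privacy [11].) If two fixed inputs to an $(\varepsilon,\delta)$-private algorithm differ in at most $q$ examples, its output laws satisfy $P(S)\le e^{q\varepsilon}Q(S)+qe^{q\varepsilon}\delta$ for every event $S$.

## Appendix B. Finite hypothesis classes

Let $\mathcal F\subseteq[-1,1]^N$ be a finite class of functions on a domain of $N$ points. The learner publishes a mixture $w_t$ of members of $\mathcal F$. It then pays $\langle x_t,w_t\rangle$ for an adaptively chosen $x_t$ with $\|x_t\|_1\le1$. Here $\kappa$ is at most $\sqrt{\ln(2N)}$ times a polylogarithm of $T/\delta$.

**Corollary 2.** *There is an $(\varepsilon,\delta)$-private learner with regret $O(\sqrt{\kappa T\ln|\mathcal F|/\varepsilon})$ with probability at least $1-\delta$. If $\mathcal F\subseteq\{\pm1\}^N$ and the labels agree with some $f\in\mathcal F$, there is a private learner that makes $O(\kappa\ln|\mathcal F|/\varepsilon)$ mistakes with the same probability.*

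*Proof.* Identify vectors with diagonal matrices, and let $\mathcal K$ be the convex hull of $\mathcal F$. Let $R(w)$ be the least relative entropy, with respect to the uniform distribution, of a distribution on $\mathcal F$ with mean $w$. Then $0\le R\le\ln|\mathcal F|$.

If $\Theta$ has diagonal $\theta$, then $W(\Theta)$ is the mean of the distribution $\nu_\theta(f)\propto e^{-\langle\theta,f\rangle}$. We check that these distributions form a sampler.

- The derivative of the mean in $\theta$ is minus a covariance matrix with entries in $[-1,1]$. This gives (S1).
- Lemma 6(d) gives (S2).
- We have $\nu_\theta(f)/\nu_{\theta+x}(f)=e^{\langle x,f\rangle}\,\mathbb E_{f'\sim\nu_\theta}e^{-\langle x,f'\rangle}$. Two applications of Lemma 6(d) bound the left side of (S3) by $(\omega^2+\omega)\|x\|_1^2/2$.

Proposition 1 now gives the regret bound. The mistake bound follows as in Theorem 2, with $\gamma=1$. $\square$

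*Remark 3.* The dependence on the domain size has the same source as in private query release. Suppose $\mathcal F=-\mathcal F$, and let $z_1,\dots,z_T$ be a data set. In round $t$, let $z_t'$ minimize $w_t$ over the domain, and submit $x_t=(e_{z_t}-e_{z_t'})/2$. The learner's loss is non-negative. So regret $aT$ makes $z_1',\dots,z_T'$ a private data set that preserves the average of every $f\in\mathcal F$ to within $2a$.

Bun, Ullman and Vadhan [6] construct classes for which such a release with $(1,o(1/T))$-privacy requires $T=\tilde\Omega(\sqrt{\ln N}\,\ln|\mathcal F|/a^2)$. Up to polylogarithms of $T/\delta$, Corollary 2 reaches average regret $a$ at this same horizon.
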